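# Private Ad Conversion Measurement When Impressions Expire

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private ad conversion measurement when each impression has its own expiry time and each conversion has its own lookback window. Without these options, Delaney et al. showed that first-touch and last-touch attribution have constant impression-level sensitivity under post-attribution capping. We ask whether any attribution rule keeps this property when the options are present.

With both options, none does. Over a horizon of $T$ time steps, the optimal sensitivity among all rules is $\Theta(\log T)$ times the contribution bound. With expiry alone, we give a rule achieving $O(\log\log T)$. This is optimal among monotone rules, a class that contains all priority rules and the common multi-touch rules. In both settings, every positional or exponential time-decay rule has sensitivity $\Omega(T)$.

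## 1 Introduction

Differential privacy (DP) [2] is the main formal guarantee in current proposals for ad conversion measurement. These systems divide the credit for each conversion among earlier ad impressions, cap the credit, and release noisy aggregates.

Delaney et al. [1] observed that capping need not bound the sensitivity. When an impression is deleted, its conversions pass to other impressions, each of which has a separate cap. They classified the common attribution rules according to whether this effect stays bounded. When the privacy unit is an impression, it does for first-touch and last-touch attribution.

In that classification, every earlier impression of the same user and advertiser competes for a conversion. Measurement APIs are more selective. The Attribution Reporting API registers each impression with an expiry date [3], and the W3C Attribution draft has both impression lifetimes and conversion lookback windows [4]. The effect of such options on the classification is listed as a future direction in [1].

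It is not hard to see that expiry breaks the familiar rules. However, the designer could choose a new rule that reads the expiry times and uses them to keep re-attribution under control. This leads to our question:

> *How small can the sensitivity be, over all attribution rules, once impressions expire?*

## 2 Motivation, Setup & Contributions

### 2.1 Attribution with Expiry and Lookback

Different users and advertisers do not interact under per-impression capping, so we fix one of each. Time takes values in $\{0,\dots,T-1\}$, where $T=2^h\ge 4$.

An *impression* $i$ has a timestamp $s_i$ and an expiry $e_i>s_i$. A *conversion* $c$ has a time $t_c$ and a cutoff $\ell_c\le t_c$, which is where its lookback window begins. Events also carry distinct IDs and arbitrary metadata. Impression $i$ is *eligible* for $c$ if
$$\ell_c\le s_i\le t_c<e_i .$$
In the *expiry-only* setting, all cutoffs are $0$. In the *lookback-only* setting, the condition $t_c<e_i$ is dropped.

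An *attribution rule* $\mathsf a$ receives a conversion and the set of impressions eligible for it. If this set is nonempty, the rule returns a probability vector on it. The rule may read every field of its input and may depend on $T$.

We use the *post-attribution enforcement* of [1]. Each impression starts with a budget $r\in\mathbb N$, and conversions are processed in time order, with ties broken by ID. A weight offered to an impression is kept and deducted if it fits in the remaining budget. Otherwise it is discarded. We write $w_D(i,c)$ for the weight kept in dataset $D$.

### 2.2 Valid Configurations

The *validity constant* of a rule is
$$C(\mathsf a)=\sup_{r,\;D,\;i\in D}\frac{\|w_D-w_{D-i}\|_1}{r}.$$
Laplace noise of scale $C(\mathsf a)\,r/\varepsilon$ makes any histogram of the kept weights $\varepsilon$-DP under impression adjacency [1, Lemma 1]. The configuration is *valid* if $C(\mathsf a)$ is bounded by an absolute constant.

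**Example.** Suppose that $n$ impressions are shown and then expire in reverse order, with one conversion just before each expiry. Last-touch attribution credits each impression once. Now insert one impression that is more recent than all of them and is eligible for every conversion. It takes all $n$ conversions and keeps only $r$. Thus one impression changes the count by $n-r$.

### 2.3 Our Contributions

Table 1 summarizes our results.

| Options | Standard rules | Best monotone rule | Best rule |
|---|---|---|---|
| Neither [1] | $\le2$ for LTA, FTA | $\Theta(1)$ | $\Theta(1)$ |
| Lookback only | $\le3$ for LTA, FTA | $\Theta(1)$ | $\Theta(1)$ |
| Expiry only | $\Omega(T)$ | $\Theta(\log\log T)$ | $O(\log\log T)$ |
| Both | $\Omega(T)$ | $\Theta(\log T)$ | $\Theta(\log T)$ |

*Table 1: Validity constants for impression adjacency with post-attribution enforcement. The rules are defined in Section 3.*

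Our main result is the last row (Theorem 1). Its lower bound makes no assumption on the rule, and it holds even for the total conversion count. Our second result is the expiry-only row (Theorem 2). It shows that lookback windows, which cost nothing asymptotically on their own, increase the cost of expiry exponentially.

Both upper bounds are attained by explicit deterministic single-touch rules. One entry is not tight: we do not know whether a non-monotone rule can improve on $\log\log T$ with expiry alone.

### 2.4 Additional Related Work

The closest work is [1]. It proves a rule-independent impossibility result for *user × publisher* adjacency, where a single step can delete arbitrarily many impressions. Our lower bounds concern the deletion of one impression.

Ghazi et al. [3] prove DP guarantees for a model of the Attribution Reporting API that includes expiry. They protect the links between impressions and conversions, and take the events themselves to be known. Cookie Monster [5] and Big Bird [6] account for privacy per device and epoch. These guarantees differ from impression adjacency before attribution, and our results do not contradict them. Work on Lipschitz extensions and stable projections [7, 8, 9] lowers sensitivity by redesigning the capping step. We keep that step fixed and optimize the rule.

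Our rules use standard dyadic decompositions. The expiry-only rule applies Fenwick's indexing scheme [10] to the heights of a binary tree. Working on heights to gain a second logarithm goes back to van Emde Boas [11]. The lower bound in Theorem 1 groups together boxes of equal area, a device familiar from Roth's discrepancy bound [12].

**Organization.** Section 3 gives definitions and two tools, and Section 4 describes the new rules. Section 5 states and proves the main results. Section 6 discusses open questions, and the Appendix contains the remaining proofs.

## 3 Preliminaries

**Notation.** Logarithms are in base $2$, and intervals contain only integers. We write $\lfloor x\rfloor_k$ and $\lceil x\rceil_k$ for $x$ rounded down and up to a multiple of $2^k$. The *block* of height $m$ containing $x$ is $B_m(x)=[\lfloor x\rfloor_m,\lfloor x\rfloor_m+2^m)$. For a set $S$ of impressions, $\mathsf a_i(S,c)$ is the weight of $i$ when the rule is applied to the members of $S$ eligible for $c$. It is zero if $i$ is ineligible.

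### 3.1 Attribution Rules

A *positional* rule (POS) orders the $m$ eligible impressions by timestamp and applies a fixed probability vector $v_m$. Examples from [1] are last-touch (LTA), first-touch (FTA), uniform (UNI) and U-shaped (U-S) attribution. Exponential time decay (EXP) uses weights proportional to $2^{s_i/t_{1/2}}$ for a half-life $t_{1/2}$.

A rule is *monotone* if $\mathsf a_i(S,c)\le \mathsf a_i(S',c)$ whenever $i\in S'\subseteq S$. In choice theory this condition is called regularity [13]. All five named rules are monotone.

In a *priority rule*, each conversion determines a total order on all possible impressions, and the first eligible impression in the dataset *wins* the whole credit. Priority rules are also monotone.

### 3.2 A Tool for Upper Bounds

For a priority rule, call $j$ an *heir* of $i$ in $D$ if some conversion is won by $i$ in $D$ and by $j$ in $D-i$.

**Lemma 1.** *If no impression ever has more than $k$ heirs, then $C(\mathsf a)\le 2k+1$.*

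*Proof.* Deleting $i$ affects only the conversions that $i$ won. Every impression other than $i$ and its heirs is therefore offered, and keeps, the same weights as before. Impression $i$ contributes at most $r$ to the distance, and each heir contributes at most $2r$. ∎

### 3.3 A Tool for Lower Bounds

For lower bounds we take $r=2$ unless stated otherwise. The *load* of an impression is the total weight offered to it, and its *credit* is the total weight it keeps. A weight can be discarded only when less than $1$ of the budget remains. Hence
$$\min(\text{load},1)\le\text{credit}\le\min(\text{load},2).\tag{1}$$
Let $\operatorname{count}(D)$ be the total credit in $D$, and define
$$K=2+\sup_{D,i}|\operatorname{count}(D)-\operatorname{count}(D-i)|\ \le\ 2+2C(\mathsf a).$$
It suffices to bound $K$ from below, and we may assume that it is finite.

For a dataset $G$ and a set $Q$ of additional impressions, let $\operatorname{loss}(G,Q)$ be $\operatorname{count}(G)$ minus the total credit of $G$'s impressions in $G\cup Q$. This quantity may be negative. Call disjoint datasets *separated* if no impression of one is eligible for a conversion of another.

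A *ladder* consists of impressions $b_1,\dots,b_n$ and conversions $c_1,\dots,c_n$ such that $b_j$ is eligible for $c_k$ exactly when $j\ge k$. We write $G_j=\{b_1,\dots,b_j,c_1,\dots,c_j\}$.

**Lemma 2.** *The following hold for every rule.*

*(a) If $H_1,\dots,H_m$ are separated, where $m\ge1$, then $\sum_j\operatorname{loss}(H_j,Q)\le |Q|K$.*

*(b) Every ladder satisfies $\operatorname{count}(G_n)\ge n-\sum_{j=2}^n\operatorname{loss}(G_{j-1},\{b_j\})$.*

*Proof.* (a) Let $H=\bigcup_jH_j$. With or without $Q$, the other datasets do not affect the weights offered to the impressions of $H_j$. So the sum equals $\operatorname{loss}(H,Q)$. This is $\operatorname{count}(H)-\operatorname{count}(H\cup Q)$ plus the credit of $Q$, which is at most $|Q|(K-2)+2|Q|$ in total.

(b) In $G_j$, only $b_j$ is eligible for $c_j$. Thus $b_j$ has credit at least $1$ by (1), and $c_j$ does not affect the other impressions. It follows that $\operatorname{count}(G_1)=1$ and
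$$\operatorname{count}(G_j)\ge\operatorname{count}(G_{j-1})-\operatorname{loss}(G_{j-1},\{b_j\})+1.$$
Summing over $j$ proves the claim. ∎

In the proofs of Theorems 1(i) and 2(i), we identify an impression with its pair $(s,e)$ and a conversion with its pair $(\ell,t)$. All other fields are fixed functions of these pairs.

## 4 Expiry-Aware Attribution Rules

Both of the following are priority rules.

### 4.1 The Anchor Rule

This rule handles expiry and lookback together. Consider a conversion $(\ell,t)$.

1. The *level* of an eligible impression $i$ is the least $m$ with $t\in B_m(e_i)$. Then $t$ is in the left half of this block and $e_i$ is in its right half.
2. The *anchor* of level $m$ is the point of $[\max(\ell,\min B_m(t)),\,t]$ divisible by the highest power of $2$. Here $0$ counts as divisible by every power.
3. Among the eligible impressions of least level, the winner is the one whose timestamp is nearest to the anchor of that level. Ties go to the smallest ID.

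The anchor is unique, because an even multiple of $2^q$ lies between any two odd multiples.

### 4.2 The Slot Rule

This rule is for the expiry-only setting. Let $g=\lceil\log h\rceil$. Every block has two *slots*, a start slot and an end slot. Slots are ordered by increasing height, with the start slot of a block before its end slot.

For an impression $i$, let $d_i<h$ be the largest $m$ with $B_m(s_i)\ne B_m(e_i)$. For each height
$$m\in\{\lfloor d_i\rfloor_k:0\le k\le g\},$$
we make $i$ a member of the start slot of $B_m(s_i)$ and of the end slot of $B_m(e_i)$. The two blocks of height $d_i$ are siblings, so they cover the lifetime $[s_i,e_i)$.

The lifetimes of the members of a start slot meet its block in suffixes. For an end slot they meet it in prefixes. The *champion* of a slot is the member with the longest intersection, with ties going to the smallest ID. At any time in the block, the champion is eligible whenever some member is.

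A conversion at time $t$ considers the slots whose blocks contain $t$. It goes to the champion of the first such slot that has an eligible member. Equivalently, eligible impressions are ranked by their first slot containing $t$, then by decreasing intersection length, and then by ID.

## 5 Classification Results

**Theorem 1.** *With expiry and lookback:*

*(i) Every attribution rule has $K=\Omega(\log T)$, and hence $C(\mathsf a)=\Omega(\log T)$.*

*(ii) The anchor rule has $C(\mathsf a)\le 12\log T+9$.*

**Theorem 2.** *With expiry only:*

*(i) Every monotone rule has $K=\Omega(\log\log T)$, and hence $C(\mathsf a)=\Omega(\log\log T)$.*

*(ii) The slot rule has $C(\mathsf a)\le 20\lceil\log\log T\rceil+21$.*

The implied constants are absolute. Because $K$ concerns a single count, these bounds also constrain mechanisms other than Laplace noise (Corollary 6). The other entries of Table 1 follow from Theorems 3 and 4 in the Appendix.

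### 5.1 Intuition and Proof Overview

**Lower bounds.** One impression cannot take much credit from many separated datasets at once. We apply this constraint twice.

First, it forces a typical ladder to keep most of its credit. Any loss can be charged to some $b_j$, and the same impression serves as $b_j$ in many other ladders whose lower parts are separated.

Second, it forces short-lived impressions to win against long-lived ones. One or two short-lived impressions can then take almost all conversions of a ladder, although they keep only constant credit. Ladders of length $\Theta(\log T)$ fit when both options are present, and ladders of length $\Theta(\log\log T)$ fit with expiry alone.

**Upper bounds.** In both rules, each heir is identified by an item from a short list determined by the deleted impression. For the anchor rule, the item is a level or an anchor. The main point is that one never needs both, which avoids a bound of $\log^2T$. For the slot rule, the item is a slot whose height is a rounding of $d_i$, and there are only $O(\log h)$ such roundings.

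### 5.2 Proofs for Expiry and Lookback

**Proof of Theorem 1(i).** Let $n\ge2$, $\lambda=n^3$ and $N=\lambda4^n$, and assume that $T\ge4N$. We show that $K\ge n/14$. This suffices, since we can take $n=(1/2-o(1))\log T$.

Choose independently and uniformly
$$\sigma\in[0,N),\quad x\in[2N,3N),\quad u\in[0,n),\quad y\in\{0,n,\dots,(n^2-1)n\}.$$
For $1\le k\le n$, let
$$b_k=(\sigma+2^k,\ x+\lambda2^{k+u}),\qquad c_k=(\sigma+2^k,\ x+y+k-1).$$
All timestamps are below $2N$. All conversion times lie in $[x,x+\lambda)$, and all expiries lie in $[x+2\lambda,4N)$. So only the cutoffs restrict eligibility, and this is a ladder.

*Step 1: The ladder keeps most of its credit.* Fix $y$. Group the tuples $(\sigma,x,u,j)$ with $2\le j\le n$ by the value of $(s,e,q)$, where $(s,e)=b_j$ and $q=u+2j$. There are at most $2N\cdot2N\cdot3n$ groups.

Within a group, $j$ determines the tuple, since
$$\sigma=s-2^j,\qquad u=q-2j,\qquad x=x_j:=e-\lambda2^{q-j}.$$
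The dataset $G_{j-1}$ of this tuple has all its timestamps and cutoffs in $(s-2^j,\,s-2^{j-1}]$. Its conversion times are at least $x_j$, and its expiries are at most $x_j+\lambda2^{q-j-1}=x_{j+1}$.

Take two tuples in the group, with indices $j<j'$. The impressions for $j$ have expired by time $x_{j'}$, so they are ineligible for the conversions for $j'$. The impressions for $j'$ have timestamps at most $s-2^j$, which is below every cutoff for $j$.

The datasets in a group are therefore separated. By Lemma 2(a), their losses to the common impression $(s,e)$ sum to at most $K$. Now sum over the groups and divide by the $N^2n$ choices of $(\sigma,x,u)$. Lemma 2(b) gives
$$\mathbb E[\operatorname{count}(G_n)]\ge n-12K.\tag{2}$$

*Step 2: One impression takes this credit away.* The impression $p_y=(x+y,\,x+y+n)$ is eligible for all of $c_1,\dots,c_n$. Let
$$\delta_{k,y}=1-\mathsf a_{p_y}(\{p_y,b_1,\dots,b_n\},c_k).$$
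Fix $\sigma,x,u,k$ and vary $y$. The set $Q=\{b_1,\dots,b_n\}$ does not change. The $n^2$ datasets $\{p_y,c_k\}$, in which $c_k$ moves with $y$, are separated, and their losses to $Q$ are the numbers $\delta_{k,y}$. Lemma 2(a) gives $\sum_y\delta_{k,y}\le nK$. Hence $\mathbb E\big[\sum_k\delta_{k,y}\big]\le K$.

In $G_n\cup\{p_y\}$, the ladder's impressions have total load $\sum_k\delta_{k,y}$. Since $\operatorname{loss}(G_n,\{p_y\})\le K$, we obtain $\mathbb E[\operatorname{count}(G_n)]\le2K$. Together with (2), this gives $n\le14K$. ∎

**Proof of Theorem 1(ii).** Fix $D$ and $i$. Let $U_m=B_m(e_i)$, and let $d$ be the least $m$ with $s_i\in U_m$. For $1\le m\le h$, let $P_m$ be the set of impressions of $D-i$ whose expiry is in the right half of $U_m$.

The *neighbors* of a point $z$ in $P_m$ are the member with the largest timestamp below $z$ and the member with the smallest timestamp at least $z$, when these exist. Ties go to the smallest ID.

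Suppose that $i$ wins $(\ell,t)$ in $D$, and that $j$ wins it in $D-i$ with level $m$ and anchor $z$. The level of $i$ is at most $m$, so $B_m(t)=U_m$. The eligible impressions of level $m$ in $D-i$ are exactly the members of $P_m$ with timestamps in $[\ell,t]$. Since $z\in[\ell,t]$, the heir $j$ is a neighbor of $z$ in $P_m$.

*Case I: $m<d$.* Here $\ell\le s_i<\min U_m$, so $z=\min U_m$. This gives at most two heirs for each $m$.

In the remaining cases, the interval defining the anchor contains $s_i$. If $z$ is an odd multiple of $2^q$, then it is the only multiple of $2^q$ in that interval. It therefore equals $\lfloor s_i\rfloor_q$ or $\lceil s_i\rceil_q$, and at most one value among these is an odd multiple. Allowing also $z=0$, the anchor lies in a set $Z$ of at most $h+1$ points that depends only on $s_i$.

*Case II: $m=d$.* This gives at most $2|Z|$ heirs.

*Case III: $m>d$.* Since $s_i\le t<e_i$, we have $t\in U_d$. Thus $m$ belongs to
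$$L=\{m'>d: U_d\text{ lies in the left half of }U_{m'}\},$$
a set that does not depend on the conversion. Let $I_z=[\min(s_i,z),\max(s_i,z))$, which is contained in $[\ell,t]$.

- Suppose that no member of $P_m$ has its timestamp in $I_z$. Then $z$ and $s_i$ have the same neighbors in $P_m$. This gives at most two heirs for each $m$.
- Otherwise, $m$ is the least element of $L$ for which $P_m$ has a timestamp in $I_z$. Indeed, such a member of $P_{m'}$, with $m'\in L$ and $m'<m$, would be eligible at level $m'$ and would beat $j$. So $z$ determines $m$, and this gives at most $2|Z|$ heirs.

In total there are at most $2h+4(h+1)$ heirs. Lemma 1 gives $C(\mathsf a)\le12h+9$. ∎

### 5.3 Proofs for Expiry Only

**Proof of Theorem 2(i).** We identify a conversion with its time. For $n\ge2$, let
$$M=n^2,\qquad \Lambda=12n^2,\qquad R=M3^n,\qquad N=\Lambda^{2R},$$
and assume that $T\ge4N$. This allows $n=\Omega(\log\log T)$. We show that $K\ge n/9$.

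Choose $\beta\in[0,R)$, $\eta\in[0,M)$ and $z\in[N,2N)$ independently and uniformly, and put $y=\beta+\eta$. For $1\le k\le n$:

- Impression $b_k$ has expiry $z+2k\Lambda^y$ and a lifetime of length $\Lambda^{\beta+M3^k}$.
- Conversion $c_k$ occurs at time $z+(2k-1)\Lambda^y$.

All timestamps lie in $[0,z]$ and all expiries lie in $[N,3N)$. Impression $b_j$ is eligible for $c_k$ exactly when $2k-1<2j$, so this is a ladder.

*Step 1: The ladder keeps most of its credit.* Fix $\eta$. Group the triples $(\beta,z,j)$ with $2\le j\le n$ by the impression $b_j$. This impression is specified by its expiry $e$ and by $\alpha=\beta+M3^j<2R$, so there are at most $4RN$ groups. Within a group, $j$ determines $\beta$ and $z$.

Every timestamp, expiry and conversion time $\tau$ in $G_{j-1}$ satisfies
$$\Lambda^{\alpha-M3^j}<2\Lambda^y\le e-\tau\le 2n\Lambda^y+\Lambda^{\beta+M3^{j-1}}<\Lambda^{\beta+2M3^{j-1}}=\Lambda^{\alpha-M3^{j-1}}.$$
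The datasets in a group therefore occupy disjoint time intervals and are separated. By Lemma 2(a), their losses sum to at most $K$. Dividing by the $RN$ choices of $(\beta,z)$ and applying Lemma 2(b), we get
$$\mathbb E[\operatorname{count}(G_n)]\ge n-4K.\tag{3}$$

*Step 2: Short tiles beat long tiles.* For each $y\in[0,R+M)$, partition $[0,3N)$ into consecutive intervals of length $2n\Lambda^y$. We call these *$y$-tiles* and regard each as an impression with that lifetime. The partitions are nested. Let $P_y(t)$ be the $y$-tile containing $t$, and define
$$\rho_y(t)=\sum_{y<y'<R+M}\mathsf a_{P_{y'}(t)}\big(\{P_{y'}(t),P_y(t)\},t\big).$$

Fix a $y'$-tile $P$ and a residue modulo $2n\Lambda^y$. There are $\Lambda^{y'-y}$ times $t\in P$ with this residue. The corresponding datasets $\{P_y(t),t\}$ are separated, and the loss of each to $P$ is the $y'$-th summand of $\rho_y(t)$. By Lemma 2(a), that summand averages at most $K\Lambda^{y-y'}$. Hence
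$$\sum_{t\in[0,3N)}\rho_y(t)\le 6NK/\Lambda.\tag{4}$$

*Step 3: Tiles beat the ladder's impressions.* For $k\le j$, define the random variable
$$\psi_{jk}=\mathsf a_{b_j}\big(\{b_j,P_y(c_k)\},c_k\big).$$
We claim that $\mathbb E[\psi_{jk}]\le3K/n^2$.

Fix $j,k,\beta$ and the expiry $e$ of $b_j$. This fixes the impression $b=b_j$. Consider those $\eta$ for which $z=e-2j\Lambda^{\beta+\eta}$ lies in $[N,2N)$. For each of them, conversion $c_k$ occurs at time
$$t^\eta=e-(2(j-k)+1)\Lambda^{\beta+\eta}.$$
Write $P^\eta=P_{\beta+\eta}(t^\eta)$ and $\rho^\eta=\rho_{\beta+\eta}(t^\eta)$, and let $\psi^\eta$ be the corresponding value of $\psi_{jk}$. Let $H$ be the dataset of all these tiles $P^\eta$ and conversions $t^\eta$.

If $\eta'<\eta$, every point of $P^{\eta'}$ exceeds $e-4n\Lambda^{\beta+\eta'}\ge t^\eta$, so $P^{\eta'}$ is ineligible at $t^\eta$. If $\eta'>\eta$, then $P^{\eta'}$ is eligible at $t^\eta$ only if it equals $P_{\beta+\eta'}(t^\eta)$. By monotonicity, the tiles other than $P^\eta$ thus receive at most $\rho^\eta$ in total from $t^\eta$, whether or not $b$ is present.

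Without $b$, the tile $P^\eta$ consequently has credit at least $1-\rho^\eta$, by (1). With $b$, monotonicity shows that $P^\eta$ receives at most $1-\psi^\eta$ from $t^\eta$. All tiles together then receive at most $1-\psi^\eta+\rho^\eta$ from this conversion. Therefore
$$K\ge\operatorname{loss}(H,\{b\})\ge\sum_\eta(\psi^\eta-2\rho^\eta).$$

Sum this over $e\in[N,3N)$. For each $\eta$ the map $e\mapsto t^\eta$ is injective, so (4) applies. Dividing by the $MN$ choices of $(\eta,z)$ gives, for every $\beta$,
$$\mathbb E[\psi_{jk}\mid\beta]\le\frac{2K}{M}+\frac{12K}{\Lambda}=\frac{3K}{n^2}.$$

*Step 4: Two tiles take the credit away.* The ladder's conversions span less than $2n\Lambda^y$, so they are covered by a set $Q$ of at most two $y$-tiles. By monotonicity, the ladder's impressions have total load at most $\sum_{k\le j}\psi_{jk}$ in $G_n\cup Q$. This sum has expectation at most $3K$.

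Since $\operatorname{loss}(G_n,Q)\le2K$, we obtain $\mathbb E[\operatorname{count}(G_n)]\le5K$. Together with (3), this gives $n\le9K$. ∎

**Proof of Theorem 2(ii).** Fix $D$ and $i$. Suppose that $i$ wins at time $t$ through a slot with block $B$, of height $m=\lfloor d_i\rfloor_{k_0}$. There are at most $2(g+1)$ possibilities for $B$. Suppose that $j$ wins at time $t$ in $D-i$ through a slot $\sigma$ with block $B'$, of height $m'$. Since $i$ had priority over $j$, we have $m'\ge m$ and $B'\supseteq B$.

*Case I: The lifetime of $j$ contains $B$.* Among the slots whose blocks contain $B$, the slot $\sigma$ is the first with a member of $D-i$ whose lifetime contains $B$. Indeed, an earlier such slot would have an eligible member at time $t$. So $B$ determines $\sigma$ and its champion $j$. This gives at most $2(g+1)$ heirs.

*Case II: The lifetime of $j$ does not contain $B$.* Then $m\ge1$. The lifetime meets $B'$ in a prefix or suffix that contains $t$ but not all of $B$. Hence the endpoint of $j$ that placed it in $\sigma$ lies in $B$. It follows that $j$ has no slots with heights in $[m,m')$, since one of them would contain $t$ and precede $\sigma$.

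Let $k$ be the largest index with $\lfloor d_j\rfloor_k=m'$. We have $k<g$, because $\lfloor d_j\rfloor_g=0<m'$. The next height of $j$ is $\lfloor d_j\rfloor_{k+1}=m'-2^k$, and this must be less than $m$. Thus $m'=\lceil m\rceil_k$.

If $k\le k_0$, then $m'=m=\lfloor d_i\rfloor_{k_0}$. If $k>k_0$, then $\lfloor d_i\rfloor_k\le m\le d_i$, so $m'$ is $\lfloor d_i\rfloor_k$ or $\lceil d_i\rceil_k$. There are therefore at most $2(g+1)$ possible values of $m'$. For each value, $B'$ is $B_{m'}(s_i)$ or $B_{m'}(e_i)$, and each block has two slots. This gives at most $8(g+1)$ heirs.

In total there are at most $10(g+1)$ heirs. Lemma 1 gives $C(\mathsf a)\le20g+21$. ∎

## 6 Discussion and Future Directions

With both options present, no choice of rule makes per-impression post-attribution capping valid. A suitable rule does reduce the dependence on the horizon from linear to logarithmic. We have not optimized the constants, and we have not evaluated how well the new rules reflect the effect of an ad.

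**Non-Monotone Rules.** It remains open whether any rule is valid with expiry alone. Theorem 2 shows that such a rule must sometimes raise an impression's weight when a competitor is added. Only Steps 3 and 4 of the lower bound use monotonicity.

**Other Forms of Enforcement.** Our main lower bounds use two properties of the cap: inequality (1), and the fact that an impression's credit depends only on the weights offered to it. They therefore also cover clipping a weight to the remaining budget. They do not cover systems that consult ineligible impressions, or that withhold credit before the cap is reached.

**Closeness to Last Touch.** Our rules favor impressions according to their position in a dyadic decomposition of time. It would be useful to know how closely a rule of polylogarithmic sensitivity can follow LTA on typical data.

## A Deferred Statements and Proofs

### A.1 Standard Rules

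**Theorem 3.** *With lookback only, LTA and FTA have $C(\mathsf a)\le3$.*

*Proof.* Order the impressions by timestamp and then by ID. Under LTA, the only possible heir of an impression is its predecessor. Under FTA, it is its successor. Apply Lemma 1. ∎

**Theorem 4.** *With expiry, every fixed POS rule and every EXP rule with a fixed half-life has $C(\mathsf a)=\Omega(T)$. The implied constant depends on the rule.*

*Proof.* First consider a POS rule other than LTA. Let $m\ge2$ be the least length at which the last impression gets a weight $1-\delta<1$. Take one impression with lifetime $[0,T-1)$. Inside this lifetime, place $\Omega(T/m)$ separated groups, each with $m-1$ impressions eligible for a single conversion. With $r=1$, deleting the long impression raises one kept weight in every group by $\delta$.

For LTA let $\tau=1$, and for EXP let $\tau=\lceil t_{1/2}\rceil$. Take $n=\Theta(T/\tau)$ and $x=(n+1)\tau$ with $x+n<T$. For $1\le k\le n$, let $i_k$ have lifetime $[k\tau,\,x+n-k+1)$, and place a conversion at time $x+n-k$. Exactly $i_1,\dots,i_k$ are eligible for this conversion, and $i_k$ gets weight at least $1/2$. By (1), the count is at least $n/2$.

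Now add an impression with lifetime $[x,x+n)$. The old impressions then get total weight at most $2^{k-n}$ from the conversion at time $x+n-k$, and hence total load at most $2$. Lemma 2(a) gives $K\ge n/2-2$. ∎

### A.2 User × Publisher × Advertiser Adjacency

For this relation, a publisher's impressions share one budget and are deleted together. FTA is valid when neither option is present [1]. Either option lets us run the *user × publisher* construction of [1] within a single advertiser.

**Theorem 5.** *With either option, every rule has validity constant $\Omega(\sqrt T)$ for user × publisher × advertiser adjacency with post-attribution enforcement.*

*Proof.* Take $p$ publishers, where $\binom p2<T$. Give each pair of publishers its own time step $t<T-1$, with one impression from each and one conversion. Separate the steps using expiry $t+1$ or cutoff $t$.

Some publisher is offered total weight at least $(p-1)/2$. Keep only the steps involving this publisher, and set $r=1$. Every other publisher now has a single weight, which it keeps in full. Deleting the chosen publisher raises these weights by at least $(p-1)/2$ in total. ∎

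### A.3 Arbitrary Private Mechanisms

**Corollary 6.** *Let $0<\varepsilon\le1$ and $r=2$. With both options and any rule, every estimator of the total capped count that is $\varepsilon$-DP under impression adjacency has expected absolute error $\Omega((\log T)/\varepsilon)$ on some dataset. With expiry only and any monotone rule, the error is $\Omega((\log\log T)/\varepsilon)$.*

*Proof.* Take $q=\lfloor1/\varepsilon\rfloor$ users. For each user, Theorem 1(i) or 2(i) gives adjacent datasets whose counts differ by at least $\Delta$, where $\Delta=\Omega(\log T)$ or $\Omega(\log\log T)$ respectively. Let $D$ combine the datasets with the smaller counts, and let $D'$ combine those with the larger counts.

Then $D$ and $D'$ are $q$ steps apart, and their counts differ by at least $q\Delta$. By group privacy, their output distributions agree up to a factor $\exp(q\varepsilon)\le3$. The triangle inequality shows that the two expected errors sum to at least $q\Delta/3$. ∎
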